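\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathptmx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tn}{\mathcal{T}}
\newcommand{\Fs}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}

\title{Asymptotically One Matrix Product per Edge:\\ The Cost Frontier of SO(2) Convolution\\ with Trigonometric Radial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant interatomic potentials restrict how their kernels depend on distance, because a kernel with $n$ free matrix coefficients costs $n$ matrix--vector products per edge.
We show that this factor disappears when edges are processed together.
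Let the kernel be, up to a scalar envelope, a trigonometric polynomial of degree $n$ in the distance, as it is for the Bessel basis at fixed frequencies.
For any group size $k$, the messages on $E$ edges can be computed exactly with at most $E+4n\lceil E/k\rceil$ products by at most $k+8n$ stored matrices.
The distances are arbitrary, and errors in the products are amplified by at most $\sqrt2$ in norm.
For wide layers and large batches, a fully coupled Clebsch--Gordan kernel therefore costs asymptotically the same as one distance-independent SO(2) linear map.
For generic weights, exact evaluation one edge at a time cannot avoid a factor of order $n$.
The construction is optimal among exact schemes that mix edges linearly: with $S$ stored matrices and amplification $\sec\alpha$, the worst case takes $1+\Theta(n/(\alpha S))$ products per edge, once $S$ and $E/S$ are large enough.
\end{abstract}

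\section{Introduction}

Message-passing interatomic potentials apply a learned, geometry-dependent linear map along every edge of a neighbor graph~\cite{schnet,tfn,nequip}.
Rotation symmetry fixes the angular form of this map and leaves one free radial function for each coupling path and each pair of channels~\cite{weiler}.
In a frame aligned with the edge, the map becomes an SO(2)-equivariant matrix that depends on the distance alone~\cite{escn}.
Recent work has lowered the cost of the angular couplings~\cite{xie,bochkarev} and of training SO(2) layers~\cite{trim}.

The radial freedom remains expensive.
Expanding the matrix in $n$ basis functions multiplies the cost of applying it by $n$, so practical architectures factorize it.
In DPA4, Li et al.~\cite{dpa4} let the distance act within each hidden channel, coupling all angular degrees, and mix the channels by distance-independent maps.
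Even this per-channel kernel raised their training time by a factor of 3.36, and their released models restrict its rank across channels to at most two.
This raises the question of what the unrestricted kernel has to cost.

Known shortcuts answer it only in part.
The dense contraction can be moved from the edges to the nodes~\cite{pointconv}, but this yields only the sum of the messages, whereas DPA4 passes each message through a nonlinearity.
Splines and tables~\cite{splinecnn,compress} change or approximate the basis, and a $C^3$ polynomial spline has at least five active terms per edge.
Fast multipoint evaluation~\cite{borodin} forms the matrices of many edges together, but leaves an overhead polylogarithmic in $n$.

Here we introduce \emph{interlaced evaluation}, which forms linear combinations of the features of different edges, multiplies them by a few shared matrices and recovers each individual message exactly.
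For kernels that are trigonometric polynomials in the distance, we prove three results.
(R1) For generic weights, exact edge-by-edge evaluation costs order $n$ matrix products, and cross-degree coupling saves little of the hidden width needed to represent a wide kernel.
(R2) Interlaced evaluation needs $1+o(1)$ products per edge in large batches and is well conditioned for every list of distances.
(R3) Among linear mixing schemes with enough storage and enough edges, its overhead is optimal up to an absolute constant.
All costs are operation counts; we report no timings or trained models.

Several ingredients are classical.
Multiplying interpolants is the principle of Toom--Cook algorithms~\cite{winograd} and of Lagrange coded computing~\cite{lcc}.
The orthogonal matrix attached to two interlacing sets comes from the theory of rank-one perturbations~\cite{clark,gu}, and secant bounds for recovering a single value from a grid are familiar from Ehlich and Zeller~\cite{ez}.
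The lower bounds use transcendence degree and substitution~\cite{bcs}, together with Fourier averaging in the manner of Bhatia, Davis and McIntosh~\cite{bdm}.
To our knowledge, the uniformly conditioned scheme and the matching frontier are new.

\section{Results}

\subsection{The cost of treating edges separately}

Put $\theta=\pi r/r_{\mathrm c}$, where $r$ is the length of an edge and $r_{\mathrm c}$ the cutoff.
At its initial frequencies, and apart from a common scalar envelope, the Bessel basis of DPA4 gives the kernels
\begin{equation}
T(\theta)=\sum_{a=1}^{n}\sin(a\theta)\,T_a ,
\label{eq:bessel}
\end{equation}
with each $T_a$ an arbitrary SO(2) linear map on $C$ channels.
The task is to compute $y_e=T(\theta_e)x_e$ for edges $e=1,\dots,E$.
Our unit is the cost $P$, in multiply--adds, of applying one constant SO(2) linear map to one edge.

Direct expansion costs $nP$ per edge.
For almost all weights, an exact arithmetic program for a single edge needs at least $nP/2$ operations, whatever it has precomputed (Theorem~\ref{thm:single}).
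The same theorem limits what the linear part of the DPA4 convolution can gain from cross-degree coupling.
A degree-diagonal kernel represents Eq.~\eqref{eq:bessel} at hidden width $nC$, which is 1024 at the size of DPA4-Plus.
For generic weights, a cross-degree kernel of any rank, with any radial network, still needs width at least 808.

\subsection{Interlaced evaluation}

The way around this barrier is to regard the unrelated features $x_1,\dots,x_k$ of $k$ edges as values of one interpolant $x(\theta)$.
The product $T(\theta)x(\theta)$ has only $k+O(n)$ vector coefficients.
It is therefore determined by its values at $k+O(n)$ nodes, and the matrices at those nodes can be shared by all groups of edges.

Plain interpolation fails when distances coincide, and it can be arbitrarily ill conditioned when they cluster, as they do in coordination shells.
We choose the groups so that their distances alternate with the nodes, and interpolate in a norm adapted to both (Section~\ref{sec:construction}).
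The map from edges to nodes is then an isometry.
For all integers $c\ge2$ and $k\ge1$, the number $N$ of products, the number $S$ of stored matrices and the error amplification $\kappa$ satisfy
\begin{equation}
N\le E+2nc\lceil E/k\rceil,\qquad S\le k+4nc,\qquad \kappa\le\sec\frac{\pi}{2c}.
\label{eq:upper}
\end{equation}
This holds for every list of distances and every trigonometric kernel of degree at most $n$ (Theorem~\ref{thm:upper}).

\subsection{Total operation counts}

Let $D$ be the feature dimension and $w=P/D$; then $w\ge(L+1)C$ at maximum degree $L$.
Take $c=2$, so that $\kappa\le\sqrt2$.
Including the mixing and the formation of the stored matrices, the cost per edge of Eq.~\eqref{eq:bessel}, in units of $P$, is at most
\begin{equation}
1+\frac{4n}{k}+\frac{2(k+2n)}{w}+\frac{n(k+8n+4)}{E}.
\label{eq:cost}
\end{equation}
This excludes a geometric setup that is independent of the width and shared by all layers.
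With $k=\lceil\sqrt{2nw}\rceil$, the bound tends to one whenever $n/w\to0$ and $E/(nk)\to\infty$.
Table~\ref{tab:cost} shows that most of the saving is already present at the sizes used in DPA4.

\begin{table}[ht]
\centering\small
\caption{Multiply--adds per edge, in units of $P$, for a generic kernel~\eqref{eq:bessel} with $n=16$, orders $|m|\le1$ and $E=10^5$. The factorized column counts only the dense output map, at the least width allowed by Theorem~\ref{thm:single}. The interlaced column is Eq.~\eqref{eq:cost}.}
\label{tab:cost}
\begin{tabular}{lcccccc}
\toprule
Size class & $L$ & $C$ & Expansion & Factorized, any rank & Interlaced & $k$\\
\midrule
DPA4-Air  & 3 & 64  & 16 & $\ge12.2$ & $\le2.48$ & 96\\
DPA4-Plus & 4 & 64  & 16 & $\ge12.6$ & $\le2.28$ & 128\\
DPA4-Pro  & 5 & 128 & 16 & $\ge13.8$ & $\le1.80$ & 192\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The frontier of products, storage and conditioning}

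A competing scheme might mix the whole batch at once, store arbitrary linear combinations of the coefficient matrices and adapt every choice to the distances.
This freedom gains at most a constant factor in the overhead.
Let $N^*$ be the worst case, over lists of $E$ distances, of the least number of products used by such a scheme.
The scheme must be exact for all trigonometric kernels of degree at most $n$, store at most $S$ matrices and have $\kappa\le\sec\alpha$, where $0<\alpha<\pi/2$.
If $S\ge\max\{n^2,\,8n\lceil\pi/(2\alpha)\rceil\}$ and $E\ge8S$, then (Corollary~\ref{cor:frontier})
\begin{equation}
1+\frac{n}{34\,\alpha S}\;\le\;\frac{N^*}{E}\;\le\;1+\frac{14\,n}{\alpha S}.
\label{eq:frontier}
\end{equation}
For distinct distances and unrestricted $\kappa$, Theorem~\ref{thm:count} gives a lower bound that is attained exactly under a divisibility condition.
For the full trigonometric space and $E\gg S\gg n$, its overhead is about $2n/S$, against $4n/S$ for interlaced evaluation with $\kappa\le\sqrt2$.

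\section{Discussion}

For large batches and wide layers, trigonometric distance dependence is free to leading order, even when it couples all degrees and all channels.
Low-rank kernels save parameters and memory, but they are not needed to reach the arithmetic cost of one SO(2) linear map.
The edge frame is essential to the rate in Eq.~\eqref{eq:frontier}, because it leaves a kernel of one variable.
With two variables and a fixed $\kappa<\sqrt2$, the worst-case overhead is at least of order $S^{-1/2}$ (Remark~\ref{rem:two}).

Exactness is limited to trigonometric polynomials, which include polynomial bases after a cosine substitution.
DPA4 learns its frequencies and applies a radial network, and such kernels must first be approximated in one of these bases.
A kernel that depends on the species pair needs a separate batch for each pair, or a separate factor carrying that dependence.
Result R1 concerns exact representation of generic kernels and does not contradict the accuracy gains measured in ref.~\cite{dpa4}.

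Whether the additional parameters improve accuracy, and whether the operation counts translate into wall-clock gains, remain to be tested.
At low precision, spline tables may be competitive.
The stored matrices in the last row of Table~\ref{tab:cost} hold up to about $4.5\times10^8$ numbers, although they can be formed and discarded one at a time.
The best constants in Eq.~\eqref{eq:frontier} are open.

\section{Methods}

\subsection{Kernels and cost units}

In the edge frame, a feature with $C$ channels, degrees $l\le L$ and orders $|m|\le M\le L$ splits into blocks indexed by $m=0,\dots,M$.
Put $L_m=L+1-m$, $\epsilon_0=1$ and $\epsilon_m=2$ for $m\ge1$.
An SO(2) linear map acts on block $m$ by a square matrix of size $L_mC$, real for $m=0$ and complex otherwise.
For $M=L$, distance-dependent maps of this kind are the general Clebsch--Gordan convolution kernels~\cite{weiler,escn}.
Define
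\[
\nu=\sum_m\epsilon_mL_m^2,\qquad \nu'=\sum_mL_m^2,\qquad D=C\sum_m\epsilon_mL_m,\qquad P=C^2\sum_m\epsilon_m^2L_m^2 .
\]
One map has $\nu C^2$ real weights, and $P/2\le\nu C^2\le P$.
By Cauchy--Schwarz, $P/D$ is at least the mean real block size, which is at least $(L+1)C$.
The rotations into and out of the edge frame are common to all methods and are not counted.

\subsection{Mixing schemes}

Let $\Tn_n$ be the real trigonometric polynomials of degree at most $n$, with the supremum norm on the circle, and let $\Fs\subset\Tn_n$ be a subspace.
A \emph{scheme} for $\Fs$ at the angles $\theta_1,\dots,\theta_E$ consists of linear functionals $\lambda_1,\dots,\lambda_N$ on $\Fs$, each of norm at most one, and matrices $V\in\R^{N\times E}$ and $U\in\R^{E\times N}$ such that
\begin{equation}
U\diag\bigl(\lambda_q(p)\bigr)V=\diag\bigl(p(\theta_e)\bigr)\qquad\text{for all }p\in\Fs .
\label{eq:scheme}
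\end{equation}
If the entries of $T$ lie in $\Fs$, applying this identity entry by entry shows that
\begin{equation}
z_q=\sum_eV_{qe}x_e,\qquad y_e=\sum_qU_{eq}\,\lambda_q(T)\,z_q
\label{eq:run}
\end{equation}
returns $y_e=T(\theta_e)x_e$ with $N$ matrix--vector products.
The \emph{storage} is the number of distinct functionals, and the \emph{amplification} is $\kappa=\|U\|\,\|V\|$ in the spectral norm.

Suppose that product $q$ is computed with error at most $u\sup_\theta\|T(\theta)\|\,\|z_q\|$.
The resulting error in $y$, in the Euclidean norm over all edges, is at most $\kappa u\sup_\theta\|T(\theta)\|\,\|x\|$.
This is a normwise bound on the errors of the products, and not a relative bound for each edge.

\subsection{The interlaced scheme}
\label{sec:construction}

Fix $c\ge2$ and $k\ge1$, and put $g=\lceil E/k\rceil$.

\paragraph{Arcs and colors.}
Cut the circle into $2nc$ half-open arcs of length $\pi/(nc)$.
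Arc $j$ is centered at $\pi j/(nc)$ and has color $j\bmod c$.
To color $i$ attach the polynomial $Q_i(\theta)=\cos(n\theta-\pi i/c)$.

\paragraph{Groups and nodes.}
List the edges arc by arc, in increasing order within each arc, and deal them cyclically to $g$ groups.
Cut the list of each arc into consecutive runs of $g$ edges, the last possibly shorter.
The nodes of the arc are its left endpoint $s_0$ and the largest angle $s_h$ of the $h$-th run, for $h\ge1$.
A group receives one edge from every complete run and at most one from an incomplete run.
If it receives $h\ge0$ edges from the arc, their angles, suitably numbered, form a chain
\begin{equation}
s_0\le\theta_1\le s_1\le\dots\le\theta_h\le s_h .
\label{eq:chain}
\end{equation}

\paragraph{Blocks.}
A block consists of the $2n$ chains belonging to one group and one color $i$.
Its functionals are the evaluations at its nodes $s_q$.
Its matrix $V$ is given explicitly in Lemma~\ref{lem:interlace}, with $Q=Q_i$, and
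\begin{equation}
U=\diag\bigl(Q_i(\theta_e)\bigr)\,V^{\top}\diag\bigl(1/Q_i(s_q)\bigr).
\label{eq:U}
\end{equation}
The scheme is the direct sum of the blocks that contain an edge.

\subsection{Forces and training gradients}

Equation~\eqref{eq:run} is an identity, so in exact arithmetic the model keeps its symmetries and smoothness, and the sorting need not be differentiated.
The kernels $T^\top$, $T'$ and $T''$ also have entries in $\Tn_n$.
Each is applied in one further pass with the same $U$ and $V$.
For output cotangents $\bar y_e$, the weight gradient belonging to a basis function $p$ is obtained from
\[
\sum_ep(\theta_e)\,\bar y_ex_e^\top=\sum_qp(s_q)\,(U^\top\bar y)_q\,z_q^\top .
\]
The $N$ outer products on the right are accumulated by node and serve all basis functions.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S-\arabic{section}}
\renewcommand{\theHsection}{S-\arabic{section}}
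\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section{Exactness and conditioning of interlaced evaluation}

\begin{lemma}[Interlacing gives an isometry]
\label{lem:interlace}
Let $Q(\theta)=\cos(n\theta-\gamma)$.
Suppose that each of the $2n$ open arcs between consecutive zeros of $Q$ contains one chain~\eqref{eq:chain}, with $b\ge1$ edges and hence $b+2n$ nodes in total.
There is a matrix $V\in\R^{(b+2n)\times b}$ such that
\begin{equation}
V^\top\diag\Bigl(\frac{p(s_q)}{Q(s_q)}\Bigr)V=\diag\Bigl(\frac{p(\theta_e)}{Q(\theta_e)}\Bigr)\qquad\text{for all }p\in\Tn_n .
\label{eq:compress}
\end{equation}
In particular, taking $p=Q$ gives $V^\top V=I$.
\end{lemma}

\begin{proof}
\emph{Step 1 (ties).}
If an edge equals an adjacent node of its chain, give this pair the $1\times1$ block $V=1$ and delete both.
What remains is again a chain of the form~\eqref{eq:chain}.
We may therefore assume that all inequalities are strict.

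\emph{Step 2 (two positive quadratures agree).}
Put $J=b+2n$, and let $a_1,\dots,a_J$ be the edges together with the zeros of $Q$.
These points alternate with the $J$ nodes around the circle.
Set
\[
F(\theta)=\prod_{j=1}^{J}\sin\frac{\theta-a_j}{2},\qquad G(\theta)=\prod_{q=1}^{J}\sin\frac{\theta-s_q}{2}.
\]
Then $FG$ is a trigonometric polynomial of degree exactly $J$, with $2J$ simple zeros per period.
For $R\in\Tn_{J-1}$, the periodic meromorphic function $R/(FG)$ tends to zero as $|\operatorname{Im}\theta|\to\infty$, so its residues over a period sum to zero.
By alternation, $(FG)'$ has one sign at all the $a_j$ and the opposite sign at all the $s_q$.
Hence
\begin{equation}
\sum_q\frac{R(s_q)}{|F(s_q)G'(s_q)|}=\sum_j\frac{R(a_j)}{|F'(a_j)G(a_j)|}.
\label{eq:quad}
\end{equation}

\emph{Step 3 (the matrix).}
For edges $e,f$ and $p\in\Tn_n$, take
\[
R(\theta)=\frac{p(\theta)}{Q(\theta)}\cdot\frac{F(\theta)^2}{4\sin\frac{\theta-\theta_e}{2}\,\sin\frac{\theta-\theta_f}{2}} .
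\]
Up to a constant, $Q$ is the product of $2n$ of the factors of $F$.
Thus $R$ is a constant times $p$ times $2J-2-2n$ half-angle sines, and $R\in\Tn_{J-1}$.
It vanishes at the zeros of $Q$, since $F^2$ vanishes twice there.
It also vanishes at every edge, with one exception: if $e=f$, then $R(\theta_e)=F'(\theta_e)^2\,p(\theta_e)/Q(\theta_e)$.
Equation~\eqref{eq:quad} becomes
\[
\sum_q\frac{p(s_q)}{Q(s_q)}\cdot\frac{|F(s_q)/G'(s_q)|}{4\sin\frac{s_q-\theta_e}{2}\,\sin\frac{s_q-\theta_f}{2}}
=\delta_{ef}\,\frac{p(\theta_e)}{Q(\theta_e)}\,\Bigl|\frac{F'(\theta_e)}{G(\theta_e)}\Bigr| .
\]
This is Eq.~\eqref{eq:compress} for
\[
V_{qe}=\frac{|F(s_q)/G'(s_q)|^{1/2}\;|G(\theta_e)/F'(\theta_e)|^{1/2}}{2\sin\frac{s_q-\theta_e}{2}} .\qedhere
\]
\end{proof}

\begin{theorem}[Interlaced evaluation]
\label{thm:upper}
For all integers $n,k\ge1$ and $c\ge2$, and all angles $\theta_1,\dots,\theta_E$ with repetitions allowed, Section~\ref{sec:construction} defines a scheme for $\Tn_n$ that satisfies Eq.~\eqref{eq:upper}.
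Each column of $V$ and each row of $U$ has at most $k+2n$ nonzero entries.
For $c=2$, the scheme evaluates the kernel~\eqref{eq:bessel} within the cost~\eqref{eq:cost}.
Its setup is then one sort and $O(\lceil E/k\rceil(k+n)^2)$ scalar operations, sines and square roots included.
\end{theorem}

\begin{proof}
\emph{Step 1 (exactness and amplification).}
On the closure of an arc of color $i$, the phase $n\theta-\pi i/c$ is within $\pi/(2c)$ of a multiple of $\pi$.
So $|Q_i|\ge\cos(\pi/(2c))>0$ there, and exactly one such arc lies between any two consecutive zeros of $Q_i$.
Lemma~\ref{lem:interlace} therefore applies to every block, and Eqs.~\eqref{eq:compress} and~\eqref{eq:U} give Eq.~\eqref{eq:scheme}.
Each block has $\|V\|=1$ and $\|U\|\le\sec(\pi/(2c))$, and direct sums preserve these bounds.

\emph{Step 2 (products and storage).}
There are at most $cg$ blocks, each with $2n$ more nodes than edges, so $N\le E+2ncg$.
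An arc with $E'$ edges has $\lceil E'/g\rceil+1\le E'/g+2$ nodes, shared by all groups.
Summing over the arcs gives $S\le E/g+4nc\le k+4nc$.
A block has at most $\lceil E/g\rceil\le k$ edges, which gives the sparsity bound.

\emph{Step 3 (total cost).}
For $c=2$, the products cost at most $(E+4nE/k+4n)P$.
The two mixing steps cost at most $2E(k+2n)D$, and forming the stored matrices costs at most $(k+8n)nP$.
Dividing the sum by $EP$ gives Eq.~\eqref{eq:cost}.
The formula for $V_{qe}$ builds one block in $O((k+n)^2)$ operations.
\end{proof}

\section{Optimality among mixing schemes}

\begin{theorem}[Products versus storage]
\label{thm:count}
Let $\Fs$ be $\Tn_n$ or the span of $\sin\theta,\dots,\sin n\theta$, and let $d=\dim\Fs\le S\le E$.
At distinct angles in $(0,\pi)$, every scheme for $\Fs$ with storage at most $S$ satisfies
\[
N-E\ \ge\ \frac{(d-1)(E-S)}{S-d+1}.
\]
Equality is attained whenever $S-d+1$ divides $E-S$.
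\end{theorem}

\begin{proof}
Both spaces consist of the polynomials of degree less than $d$ in a variable $t$, multiplied by a weight $\omega$.
For $\Tn_n$ take $t=\tan(\theta/2)$ and $\omega=\cos^{2n}(\theta/2)$; for the sines take $t=\cos\theta$ and $\omega=\sin\theta$.
On $(0,\pi)$ the variable $t$ is injective and $\omega>0$, so a nonzero $p\in\Fs$ vanishes at no more than $d-1$ edges.

Choose $p\ne0$ annihilated by the $d-1$ most frequently used functionals, or by all of them if there are fewer.
These account for at least $(d-1)N/S$ products.
Comparing ranks in Eq.~\eqref{eq:scheme} gives $E-d+1\le N-(d-1)N/S$, which rearranges to the claim.

For equality, store the kernel at $S$ of the edges and treat those edges directly.
Split the others into groups of $S-d+1$, and interpolate the features of each group by a polynomial $x(t)$ of degree at most $S-d$.
Then $Tx/\omega$ has degree at most $S-1$ and is determined by $S$ products at the stored points.
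\end{proof}

\begin{theorem}[The price of conditioning]
\label{thm:stable}
Let $\theta_e=\pi(e-\frac12)/E$, $S\ge n$ and $1<\kappa<\sqrt2$.
Every scheme for $\Tn_n$ at these angles, with storage at most $S$ and amplification at most $\kappa$, satisfies
\[
N-E\ \ge\ \sqrt{\frac{2-\kappa^2}{\kappa^2-1}}\cdot\frac{n(E-4S)}{8S+4n^2}.
\]
\end{theorem}

\begin{proof}
Rescale so that $\|V\|=1$ and $\|U\|\le\kappa$.
Write $\ell=N-E$, and let $\|\cdot\|_1$ be the trace norm.
Put $\vartheta_1=\theta$ and $\vartheta_2=n\theta$, with values $\vartheta_{je}$ at edge $e$.
For $j=1,2$, write
\[
\lambda_q(\cos\vartheta_j)+\mathrm i\,\lambda_q(\sin\vartheta_j)=\rho_{jq}\,\mathrm e^{\mathrm i\phi_{jq}},
\]
with $\rho_{jq}\ge0$ and with the phase depending only on the functional.
Then $\rho_{jq}=\lambda_q(\cos(\vartheta_j-\phi_{jq}))\le1$.

\emph{Step 1 (a small residual of low rank).}
Let $X_j^{\pm}$ have entries $\rho_{jq}V_{qe}\,\mathrm e^{\pm\mathrm i(\phi_{jq}-\vartheta_{je})}$.
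These matrices are contractions, and $UX_j^\pm=I$ by Eq.~\eqref{eq:scheme}.
The difference $X_j^+-X_j^-$ maps into $\ker U$, so its rank is at most $\ell$.
For a unit vector $x$ we have $\|(X_j^++X_j^-)x\|\ge2/\kappa$, and the parallelogram law gives $\|(X_j^+-X_j^-)x\|^2\le4-4/\kappa^2$.
Therefore
\[
\|X_j^+-X_j^-\|_1\le\Delta:=2\ell\sqrt{1-\kappa^{-2}} .
\]

\emph{Step 2 (a nearly invariant matrix).}
Define $W_{qe}=\rho_{1q}\rho_{2q}V_{qe}$.
The identity $UX_j^+=I$ implies $\|\diag(\rho_{jq})Vx\|\ge\|x\|/\kappa$ for all $x$.
Since $\rho_{1q}^2\rho_{2q}^2\ge\rho_{1q}^2+\rho_{2q}^2-1$, it follows that
\begin{equation}
\|Wx\|^2\ge(2\kappa^{-2}-1)\|x\|^2 .
\label{eq:sing}
\end{equation}
Let $\Gamma_j$ multiply entry $(q,e)$ of a matrix by $\mathrm e^{\mathrm i\psi_j(q,e)}$, where $\psi_j(q,e)=2(\phi_{jq}-\vartheta_{je})$.
This is multiplication by diagonal unitaries on both sides, so it preserves the trace norm.
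The matrix $\Gamma_jW-W$ is $X_j^+-X_j^-$ multiplied on both sides by diagonal contractions.
Hence $\|\Gamma_jW-W\|_1\le\Delta$, and telescoping gives
\begin{equation}
\|\Gamma_1^a\Gamma_2^bW-W\|_1\le(|a|+|b|)\Delta\qquad(a,b\in\mathbb Z).
\label{eq:telescope}
\end{equation}

\emph{Step 3 (Fourier averaging).}
For $0<\delta\le\pi$, take the function on the circle that equals $\cos(\pi\psi/\delta)$ for $|\psi|\le\delta/2$ and vanishes elsewhere.
Let $\beta_a$ be the squared moduli of its Fourier coefficients, normalized to sum to one.
Its normalized autocorrelation $B_\delta(\psi)=\sum_a\beta_a\mathrm e^{\mathrm ia\psi}$ vanishes at circular distance at least $\delta$ from zero.
Parseval's identity gives $\sum_aa^2\beta_a=(\pi/\delta)^2$, so $\sum_a|a|\beta_a\le\pi/\delta$.

Average Eq.~\eqref{eq:telescope} with the weights belonging to $\delta_1$ in $a$ and to $\delta_2$ in $b$.
The matrix $\overline W_{qe}=W_{qe}B_{\delta_1}(\psi_1(q,e))B_{\delta_2}(\psi_2(q,e))$ satisfies $\|\overline W-W\|_1\le(\pi/\delta_1+\pi/\delta_2)\Delta$.
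Suppose that $E_0$ columns of $\overline W$ vanish.
Restricting to these columns and using Eq.~\eqref{eq:sing}, we obtain
\begin{equation}
E_0\sqrt{2-\kappa^2}\ \le\ 2\ell\sqrt{\kappa^2-1}\,\Bigl(\frac{\pi}{\delta_1}+\frac{\pi}{\delta_2}\Bigr).
\label{eq:master}
\end{equation}

\emph{Step 4 (counting columns).}
Choose $\delta_1=\pi/n$ and $\delta_2=\pi n/(2S)$.
Fix one functional and regard $\theta$ modulo $\pi$.
The factor $B_{\delta_1}$ confines $\theta$ to one arc of length $\pi/n$.
The factor $B_{\delta_2}$ confines it to arcs of length $\pi/(2S)$ repeated with period $\pi/n$.
The intersection consists of at most two arcs of total length at most $\pi/(2S)$, and so contains at most $E/(2S)+2$ edges.
There are at most $S$ functionals, so $E_0\ge E/2-2S$.
Substitution into Eq.~\eqref{eq:master} proves the theorem.
\end{proof}

\begin{corollary}[The frontier]
\label{cor:frontier}
Let $0<\alpha<\pi/2$ and $c=\lceil\pi/(2\alpha)\rceil$.
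If $S\ge\max\{n^2,8nc\}$ and $E\ge8S$, then Eq.~\eqref{eq:frontier} holds for schemes for $\Tn_n$.
\end{corollary}

\begin{proof}
We have $2\le c\le\pi/\alpha$.
Apply Theorem~\ref{thm:upper} with $k=S-4nc\ge S/2$.
Then $\lceil E/k\rceil\le17E/(8S)$, so $N-E\le(17\pi/4)\,nE/(\alpha S)\le14\,nE/(\alpha S)$.

For the lower bound, use the angles of Theorem~\ref{thm:stable}.
If $\alpha\le\pi/6$, the square root in that theorem equals $\sqrt{\cos2\alpha}/\sin\alpha\ge1/(\sqrt2\,\alpha)$, and the other factor is at least $nE/(24S)$.
This suffices because $24\sqrt2<34$.
If $\alpha>\pi/6$, Theorem~\ref{thm:count} gives $N-E\ge7nE/(4S)\ge nE/(34\,\alpha S)$.
\end{proof}

\begin{remark}[Kernels of two variables]
\label{rem:two}
Steps 1--3 use only that $\cos\vartheta_j$ and $\sin\vartheta_j$ belong to the function space.
Let $\vartheta_1$ and $\vartheta_2$ instead be independent variables, and place $E\ge36S$ edges on a uniform square grid in $(\R/\pi\mathbb Z)^2$.
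With $\delta_1=\delta_2=\pi/(2\sqrt S)$, one functional contributes to at most $(\frac12\sqrt{E/S}+1)^2\le4E/(9S)$ columns of $\overline W$.
So $E_0\ge E/2$, and for $1<\kappa<\sqrt2$, Eq.~\eqref{eq:master} gives
\[
\frac NE\ \ge\ 1+\frac{1}{16\sqrt S}\sqrt{\frac{2-\kappa^2}{\kappa^2-1}} .
\]
\end{remark}

\section{Lower bounds for a single edge}

The linear part of the DPA4 message has the form $O\,\mathcal K(\theta)\,A$.
Here $A$ maps $C$ channels to $H$ hidden channels by one real matrix per degree, and $O$ is a constant SO(2) linear map from $H$ channels back to $C$.
The kernel $\mathcal K(\theta)$ acts by a real $L_m\times L_m$ matrix for each order $m$ and each hidden channel.
We allow its entries to be arbitrary functions of $\theta$, which covers every coupling rank and every radial network for a fixed species pair.

\begin{theorem}[Edge-by-edge evaluation]
\label{thm:single}
Suppose that the $n\nu C^2$ real weights of the kernel~\eqref{eq:bessel} are algebraically independent over $\mathbb Q$, as holds for almost all weights.
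\begin{enumerate}
\item[(i)] Consider a program that receives $x$, $\cos\theta$ and $\sin\theta$ and returns $T(\theta)x$, using the four arithmetic operations, comparisons and finitely many precomputed real constants.
On almost every input it performs at least $n\nu C^2\ge nP/2$ arithmetic operations.
\item[(ii)] If $T(\theta)=O\,\mathcal K(\theta)\,A$ on $(0,\pi)$, then
\[
H\ \ge\ \frac{n\nu C^2}{(\nu+L+1)C+n\nu'} .
\]
Width $H=nC$ suffices with a degree-diagonal $\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) There are countably many execution paths, so almost every input follows a path that is taken on a set of positive measure.
Fix such a path and carry out in advance all operations between constants.
Each remaining operation involves at most one constant; let $\mathbb K$ be the field generated by these constants.
The outputs are rational functions over $\mathbb K$ of $x$ and $t=\tan(\theta/2)$.
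They agree with $T(\theta)x$ on a set of positive measure, hence identically.

The functions $\sin a\theta$ are linearly independent and lie in $\mathbb Q(t)$.
Evaluating at enough rational points $(t,x)$ and solving a rational linear system therefore places every weight in $\mathbb K$.
So $\mathbb K$ has transcendence degree at least $n\nu C^2$, and the path has at least that many operations.

(ii) Apply to both sides a linear projection from all functions of $\theta$ onto the span of the $n$ sines, for instance interpolation at $n$ fixed points.
The left side is unchanged, and each of the $H\nu'$ entries of $\mathcal K$ is now described by $n$ numbers.
The maps $O$ and $A$ have $\nu CH$ and $(L+1)CH$ parameters.
The weights of $T$ are integer polynomials in all these numbers, so algebraic independence requires
\[
H\bigl((\nu+L+1)C+n\nu'\bigr)\ge n\nu C^2 .
\]
For the upper bound, let $A$ make $n$ copies of the input, let $\mathcal K$ multiply copy $a$ by $\sin a\theta$, and take $O=[\,T_1\ \cdots\ T_n\,]$.
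\end{proof}

\end{document}
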